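# Stable MIMO Systems Approximately Reduce to SIMO Systems, with Conditioning Independent of State Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple-input (MIMO) linear dynamical systems can be reduced to single-input (SIMO) ones by projection or by concatenation. Projection can be arbitrarily ill-conditioned, and concatenation leaves the pieces coupled. We repair both reductions for strictly stable, reachable systems, without adding states. Let the system have $n$ states and $d$ inputs. We allow a complex perturbation which changes every readout by relative root-mean-square error at most $\epsilon$ under white inputs. First, any one prescribed projection can be made to reach all states, with a Gramian at least $\epsilon^{a_d}$ times the original. Here $a_d=\exp(O(\log^2 2d))$, and an exponent of at least $2d-2$ is necessary. Second, the system can be split into a bounded number of uncoupled, diagonal SIMO systems by a change of basis with bounded condition number. These two bounds are exponential in a power of $1/\epsilon$. No bound depends on $n$, on the sequence length, or on how close the eigenvalues are to the unit circle.

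## 1 Introduction

Kaul [2020] proposed SIMO linear dynamical systems (LDS) as a primitive for sequence models, since they are described by their eigenvalues and run by parallel scans. That proposal needs a reduction from MIMO to SIMO, and each of its two reductions has a defect.

The first projects the inputs to one dimension. The LDStack layer then inverts the controllability matrix of the projected system, which may be ill-conditioned or singular. For example, if $A=I/2$ and $B=I$ in two dimensions, no projection is reachable. The second reduction is a perturbed Luenberger form. Its SIMO pieces feed into one another, so they cannot run separately, and its change of basis has no bound. Kaul therefore offered it only as a conceptual reduction.

Generic perturbations make the relevant matrices invertible, but we would like to know whether large state size or long memory forces them to be ill-conditioned. For strictly stable systems with a fixed number of inputs, we show that neither does.

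- **Theorem 1.** After a small perturbation, one projection reaches the whole state space, at a cost polynomial in $1/\epsilon$.
- **Theorem 2.** After a small perturbation, the system is an uncoupled concatenation of SIMO LDS, at a much larger cost that still depends only on $d$ and $\epsilon$.

Both perturbed systems are complex, have exactly $n$ states, and stay close to the original for all time, in the sense of Definition 1.

**Summary of Main Ideas**. We (1) encode the LDS by a $d\times d$ analytic function, so that $n$ disappears from the problem, (2) halve the number of inputs repeatedly until one remains, and (3) separate the eigenvalues of the remaining SIMO LDS.

Step (2) requires two determinants to be kept from vanishing together. We divide the unit disk into regions, each with its own constant shift that keeps the second determinant from degenerating. The boundaries between regions are sparse, so interpolation keeps the first determinant from degenerating along them. The shifts can then be glued into one analytic function, up to an error that is negligible where the first determinant is small.

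In step (3), we sweep crowded eigenvalues onto a sparse contour. The resulting error is bounded but not small. We divide it among many factors, each of which can absorb its share.

**Outline**. Section 2 defines closeness and the analytic encoding. Section 3 treats SIMO LDS. Section 4 gives the two reductions and lower bounds for them. Proofs are in the appendix.

## 2 Linear Dynamical Systems

An LDS maps inputs $x_t\in\mathbb C^d$ to states $s_t\in\mathbb C^n$ by
$$s_{t+1}=As_t+Bx_t,\qquad s_0=0.$$
Unless stated otherwise, an LDS is *strictly stable*, meaning that $A$ has spectral radius below one. It is also *reachable*, meaning that its Gramian $W=\sum_{\tau\ge0}A^\tau BB^*A^{*\tau}$ is invertible. A change of basis *whitens* the LDS, making $W=I$.

The letters $C$ and $c$ denote positive absolute constants, which may change between uses. Throughout, $0<\epsilon\le 1/2$.

### 2.1 Closeness

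Let $\mathbb D$ be the unit disk and $\mathbb T$ its boundary. Let $H^2_d$ be the space of power series $x(z)=\sum_\tau x^{(\tau)}z^\tau$ with square-summable coefficients in $\mathbb C^d$. We read $x^{(\tau)}$ as the input supplied $\tau$ steps ago. The *controllability operator* is
$$\mathcal Cx=\sum_{\tau\ge 0}A^\tau Bx^{(\tau)}.$$
It satisfies $\mathcal C\mathcal C^*=W$ and $\mathcal C(zx)=A\,\mathcal Cx$. We identify an LDS with this operator.

**Definition 1** (Closeness). *An LDS $\tilde{\mathcal C}$ is $\epsilon$-close to an LDS $\mathcal C$ of the same dimensions if $\|W^{-1/2}(\tilde{\mathcal C}-\mathcal C)\|\le\epsilon$.*

Under white inputs, this means that every linear readout, at every time, has mean squared error at most $\epsilon^2$ times its stationary variance. If $\mathcal C$ is whitened, then for arbitrary inputs
$$\|\tilde s_t-s_t\|\le\epsilon\Big(\sum_{\tau<t}\|x_\tau\|^2\Big)^{1/2}.$$

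Let $H^\infty$ denote the bounded analytic functions on $\mathbb D$, with the supremum norm. Matrix values are measured in operator norm. For scalar $\phi\in H^\infty$ we have $\mathcal C\phi=\phi(A)\mathcal C$, and hence
$$(\phi(\tilde A)-\phi(A))\,\tilde{\mathcal C}=(\tilde{\mathcal C}-\mathcal C)\phi+\phi(A)(\mathcal C-\tilde{\mathcal C}).\tag{1}$$
In the whitened case, this gives $\|\tilde A^t-A^t\|\le4\epsilon$ for all $t$. A bound on $\|\tilde A-A\|$ alone is much weaker. It permits $\tilde A=(1-\epsilon)A$, which erases long memory.

### 2.2 Analytic Encoding

The kernel of $\mathcal C$ is invariant under multiplication by $z$ and has codimension $n$. By the Beurling–Lax theorem, it equals $\Theta H^2_d$, where $\Theta$ is a $d\times d$ matrix in $H^\infty$ that is unitary on $\mathbb T$. When $d=1$, $\Theta$ is a Blaschke product of degree $n$. Up to a unimodular constant, it is
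$$\prod_j\frac{z-\lambda_j}{1-\bar\lambda_jz},$$
where the $\lambda_j$ are the eigenvalues of $A$.

**Lemma 1.** *If $F\in H^\infty$ and $\|F-\Theta\|\le\epsilon$, then some $n$-state LDS with kernel $FH^2_d$ is $2\epsilon$-close to $\mathcal C$.*

### 2.3 Diagonalization

Let $\rho(z,w)=|z-w|/|1-\bar wz|$. Points $\lambda_1,\dots,\lambda_n$ are *$\delta$-separated* if $\prod_{i\ne j}\rho(\lambda_i,\lambda_j)\ge\delta$ for every $j$.

Put $\beta_j=\sqrt{1-|\lambda_j|^2}$. The diagonal SIMO LDS $s'_{t+1}=\lambda\circ s'_t+\beta x_t$ has Gramian
$$\mathcal G(\lambda)_{ij}=\frac{\beta_i\beta_j}{1-\lambda_i\bar\lambda_j}.$$
If the points are $\delta$-separated, the eigenvalues of $\mathcal G(\lambda)$ lie in $[c\delta^3,C/\delta]$, for every $n$ [Shapiro and Shields, 1961; Garnett, 2007, Ch. VII].

## 3 SIMO LDS with Separated Eigenvalues

Theorem 2 uses the following single-input ingredient. Theorem 1 does not depend on it.

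**Proposition 1.** *Let $\theta$ be a Blaschke product of finite degree $n$. There is $u\in H^\infty$ with $\|u-\theta\|\le\epsilon$ whose $n$ zeros are $\exp(-\epsilon^{-C})$-separated.*

Here is the idea. For any large $L$, we replace $\theta$ by a Blaschke product $b$ whose zeros have density $O(L)$. The error is generated on a contour where $b$ is tiny, and its size does not grow with $L$. We then split $b$ into $N$ factors of density $O(L/N)$. Each tolerates a perturbation whose size depends only on $L/N$. Keeping this ratio fixed and increasing $N$ lets every factor take a $1/N$ share of the error.

**Related Work**. Garnett and Jones asked whether every inner function is a uniform limit of Blaschke products with separated zeros [Garnett, 2007, Ch. X]. Proposition 1 is a relaxed, finite form of that question, since $u$ need not be a Blaschke product. We know of no published proof, so we give one in full.

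Sweeping zeros onto a contour and rounding them is due to Hjelle and Nicolau [2006] and Nicolau and Suárez [2012]. The former approximate the modulus of an inner function, and the latter construct paths to products of low density. Contours with absolute Carleson constants go back to Bourgain [1985], and balanced factorizations to Hoffman [1967]. Marshall and Stray [1996] pass from bounded density to separation.

## 4 Approximating MIMO LDS by SIMO LDS

Let $a_d=\exp(C\log^2 2d)$, where $C$ is sufficiently large.

### 4.1 One Projection

The main step concerns two square blocks of $\Theta$.

**Proposition 2.** *Let $F_1,F_2$ be $k\times k$ matrices in $H^\infty$ of norm at most $1/2$. There are $\tilde F_1,\tilde F_2\in H^\infty$ with $\|\tilde F_i-F_i\|\le\epsilon$ and*
$$|\det\tilde F_1(z)|+|\det\tilde F_2(z)|\ge(\epsilon/k)^{Ck^3}\qquad\text{for all }z\in\mathbb D.$$

Once the determinants cannot be small together, the corona theorem expresses half of the inputs through the other half. Repeating this leaves a single input.

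**Theorem 1.** *Let $(A,B)$ be a strictly stable, reachable LDS with $n$ states, $d$ inputs and Gramian $W$. Fix a unit vector $g\in\mathbb C^d$. There is an $\epsilon$-close complex LDS $(\tilde A,\tilde B)$ such that the SIMO LDS $(\tilde A,\tilde Bg)$ has Gramian*
$$\epsilon^{a_d}\,W\preceq\tilde W_g\preceq3W.$$

So any state that the original system reaches with unit energy can be reached through one channel with energy $\epsilon^{-a_d}$.

**Related Work**. Heymann [1968] showed that feedback makes a reachable system reachable from one input, with no bound on the energy. The closest analytic result is due to Suárez [1996], following Treil [1992]. It says that pairs $(f_1,f_2)$ with $\inf(|f_1|+|f_2|)>0$ are dense in $H^\infty\times H^\infty$. Proposition 2 is a determinant version with a polynomial bound, and its use of contours and $\bar\partial$ equations follows that line of work. Combining local generic perturbations into one analytic perturbation is in the spirit of Donaldson [1996].

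### 4.2 Uncoupled Concatenation

**Theorem 2.** *Let $\kappa=\exp(\epsilon^{-a_d})$. There are unit vectors $g_1,\dots,g_r\in\mathbb C^d$, with $r\le\kappa$, which depend only on $d$ and $\epsilon$ and have the following property. For every strictly stable, whitened LDS with $n$ states and $d$ inputs, there are eigenvalues $\lambda\in\mathbb D^n$, labels $i(j)\in[r]$, and $V\in\mathbb C^{n\times n}$ such that the LDS*
$$s'_{t+1,j}=\lambda_js'_{t,j}+\beta_j\,g_{i(j)}^*x_t,\qquad\tilde s_t=Vs'_t\tag{2}$$
*is $\epsilon$-close to it. Both $V$ and $\mathcal G(\lambda)$ have condition number at most $\kappa$.*

The coordinates with label $i$ form a diagonal SIMO LDS driven by $g_i^*x_t$. These LDS have total size $n$ and do not interact, so each runs by its own parallel scan.

The same perturbed system also supports random projection. In contrast to Theorem 1, the projection is now drawn after the perturbation.

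**Corollary 1.** *Let $(\tilde A,\tilde B)$ be the LDS (2), and let $g\in\mathbb R^d$ be standard normal. For $0<q<1$, with probability at least $1-q$, the Gramian of $(\tilde A,\tilde Bg)$ has condition number at most $32d\kappa^5/q^3$.*

**Related Work**. The forms of Luenberger [1967] and Kaul [2020] use $d$ coupled pieces. Yang and Jones [2025] study how to compute the related Brunovsky form reliably. Answering a question of Davies [2007], Banks et al. [2021] showed that every contraction is within $\epsilon$ of a matrix with eigenvector condition number $O(n^{3/2}/\epsilon)$. Yu et al. [2024] apply such perturbations to state-space models. There, the perturbation is constrained through $\|\tilde A-A\|$, which does not give the time-uniform closeness of Definition 1.

### 4.3 Lower Bounds

**Proposition 3.** *Let $d\ge2$ and $\epsilon\le c$.*

*(a) There is a whitened $d$-input LDS such that, in every $\epsilon$-close LDS, the Gramian of every projection is singular or has condition number at least $\frac34(2\epsilon)^{-(2d-2)}$.*

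*(b) There is a $d$-input LDS such that every $\epsilon$-close LDS which is, in some basis, an uncoupled concatenation of SIMO LDS uses at least $(c/\epsilon)^{2d-2}$ different projections.*

By (a), polynomial dependence on $1/\epsilon$ is the right form for Theorem 1. By (b), the coupling in Luenberger's form cannot be removed while keeping only $d$ pieces, whatever the conditioning.

## 5 Conclusion and Future Work

For strictly stable LDS with a fixed number of inputs, neither state size nor memory length obstructs the reduction from MIMO to SIMO. Several limitations remain.

- The theorems assert existence. We give no efficient algorithm, and the constant in Theorem 2 is far too large for practice.
- The best exponent in Theorem 1 lies between $2d-2$ and $a_d$.
- Definition 1 does not bound the worst-case $\ell_2$ gain of the error.
- The approximating systems are complex even when the original is real.
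- Eigenvalues on the unit circle are excluded.

# 6 Appendix

## 6.1 Proof of Lemma 1

Multiplication by $\Theta$ is an isometry $M_\Theta$ of $H^2_d$. Let $E=(M_\Theta-M_F)M_\Theta^*$. Then $\|E\|\le\epsilon$ and $(I-E)M_\Theta=M_F$. Hence $\tilde{\mathcal C}=\mathcal C(I-E)^{-1}$ is onto, has kernel $FH^2_d$, and satisfies
$$\|W^{-1/2}(\tilde{\mathcal C}-\mathcal C)\|\le\frac{\epsilon}{1-\epsilon}\le2\epsilon.$$

Any bounded map $\tilde{\mathcal C}$ onto $\mathbb C^n$ whose kernel is invariant under multiplication by $z$ is an LDS. Indeed, invariance gives a matrix $\tilde A$ with $\tilde{\mathcal C}(zx)=\tilde A\tilde{\mathcal C}x$, and we let $\tilde B$ be the restriction of $\tilde{\mathcal C}$ to constants. If $w^*\tilde A=\lambda w^*$ with $w\neq0$, then
$$\|w^*\tilde{\mathcal C}\|^2=\|w^*\tilde B\|^2\sum_\tau|\lambda|^{2\tau}$$
is finite and nonzero, so $|\lambda|<1$. $\square$

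## 6.2 Standard Tools

In this appendix, distances, balls and diameters in $\mathbb D$ are hyperbolic, with line element $2|dz|/(1-|z|^2)$. Arclength is Euclidean. Analytic functions of norm at most one are 1-Lipschitz for the hyperbolic distance.

Give $\mathbb T$ total length one. A dyadic arc $I$ has the *box*
$$Q(I)=\{t\zeta:\zeta\in I,\ 1-|I|\le t<1\}.$$
Its *cell* is the closure of the part with $t\le1-|I|/2$. The cells tile $\mathbb D$. Each has diameter at most $C$ and contains a ball of radius $c$ about a center $z_I$. The *Carleson norm* of a measure is $\|\mu\|_*=\sup_I|\mu|(Q(I))/|I|$.

We use four results from Garnett [2007, Ch. II and VI–VIII].

**(F1) Carleson measures.** We have $\int|h|\,d|\mu|\le C\|\mu\|_*\|h\|_{H^1}$. Also, $\|\mu\|_*$ is comparable to
$$\sup_z\int\frac{1-|z|^2}{|1-\bar wz|^2}\,d|\mu|(w).$$
For compactly supported $\mu$, let $\hat\mu(z)=\int(z-w)^{-1}d\mu(w)$ on $\mathbb T$. By the first inequality and duality, $\hat\mu$ is within $C\|\mu\|_*$ of $H^\infty$ in $L^\infty(\mathbb T)$.

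**(F2) Interpolation.** Suppose the points of $S$ are at mutual distance at least 1, and $\|\sum_{w\in S}(1-|w|)\delta_w\|_*\le M$. Then any values on $S$ bounded by 1 are taken by a function in $H^\infty$ whose norm is bounded in terms of $M$ alone.

**(F3) Wolff's lemma.** Let $\psi$ be smooth on $\overline{\mathbb D}$. Suppose the measures $|\psi|^2\log\frac1{|z|}\,dA$ and $|\partial\psi|\log\frac1{|z|}\,dA$ have Carleson norms at most $M^2$ and $M$. Then $\bar\partial v=\psi$ has a solution, continuous on $\overline{\mathbb D}$, with $|v|\le CM$ on $\mathbb T$. For analytic $f$ with $\|f\|\le1$, the measure $|f'|^2\log\frac1{|z|}\,dA$ has Carleson norm at most $C$.

**(F4) Corona theorem.** Suppose $\|f_1\|,\|f_2\|\le1$ and $|f_1|+|f_2|\ge\delta$, where $\delta\le1/2$. Then $\alpha_1f_1+\alpha_2f_2=1$ for some $\alpha_i\in H^\infty$ of norm at most $\delta^{-C}$.

## 6.3 Potentials, Contours and Gluing

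Let
$$p(z,w)=1-\rho(z,w)^2=\frac{(1-|z|^2)(1-|w|^2)}{|1-\bar wz|^2}.$$
This is superharmonic in each variable, and its logarithm is 1-Lipschitz in each variable. Factor a nonzero $f\in H^\infty$ into a Blaschke product and a zero-free function $f_0$. Define its *potential*
$$U_f(z)=\sum_{f(w)=0}p(z,w)-2\log|f_0(z)|,$$
counting multiplicities. Then $U_{fh}=U_f+U_h$. If $\|f\|\le1$, then $1-p\le e^{-p}$ and Harnack's inequality give
$$0\le U_f\le-2\log|f|,\qquad U_f(z)\le e^{\operatorname{dist}(z,z')}\,U_f(z').\tag{3}$$

The first lemma is a form of Cartan's estimate.

**Lemma 2.** *If $\|f\|\le1$ and $U_f(z)\le L$, then $|f|\ge e^{-CL}$ on some circle about $z$ of radius less than 1. In particular, a connected subset of $\{|f|<e^{-CL}\}$ containing $z$ has diameter at most 2.*

*Proof.* By conformal invariance, assume $z=0$. On $|\zeta|=t$, a zero of modulus $a$ contributes at most $\log\frac{1-ta}{|t-a|}$ to $-\log|f(\zeta)|$. The average of this quantity over $0<t<\tanh\frac12$ is at most $C(1-a^2)$. Sum over the zeros, and choose $t$ for which the sum is at most its average. Harnack's inequality handles $f_0$. $\square$

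**Lemma 3.** *There is an absolute $K>1$ with the following property. If $\|f\|\le1$ and $U_f(z_I)\le L$, then the maximal dyadic $J\subset I$ with $U_f(z_J)>KL$ have total length at most $|I|/2$.*

*Proof.* Write
$$U_f(z)=\int\frac{1-|z|^2}{|1-\bar wz|^2}\,d\nu(w)$$
for a positive measure $\nu$ on $\overline{\mathbb D}$. If $z\in Q(I)$ and $|w-z_I|>20|I|$, the integrand is at most $C$ times its value at $z_I$. So these $w$ contribute at most $CL$.

The rest of $\nu$ has mass at most $CL|I|$. Project it radially to a measure $\nu'$ on $\mathbb T$. Since $|1-t\zeta|\ge|1-\zeta|/2$ for $0\le t\le1$ and $|\zeta|\le1$, its contribution is at most four times the Poisson integral of $\nu'$. At $z_J$, that integral is at most $C$ times the Hardy–Littlewood maximal function of $\nu'$ at any point of $J$. The weak-type inequality bounds the total length by $C|I|/(K-C)$. $\square$

Suppose every dyadic arc, and so every cell, has a label. A *switch* is an arc whose label differs from its parent's. The labeling is *sparse* if, for every dyadic $I$, the switches contained in $I$ have total length at most $4|I|$. Its *contour* $\Gamma$ is the set of points lying in two differently labeled cells.

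**Lemma 4.** *For a sparse labeling, arclength on $\Gamma$ has Carleson norm at most $C$. Moreover, there is $S\subset\Gamma$ satisfying the hypotheses of (F2) with $M\le C$, such that every point of $\Gamma$ is within distance 1 of $S$.*

*Proof.* If two arcs have different labels, some switch contains exactly one of them. So $\Gamma$ is covered by the boundaries of the boxes of switches. If $J\not\subset I$, then $\partial Q(J)$ misses the interior of $Q(I)$. Thus $\Gamma\cap Q(I)$ has length at most $C|I|$.

Let $S$ be a maximal subset of $\Gamma$ with mutual distances at least 1. Each $w\in S$ lies on an edge shared by two differently labeled cells. So the ball of radius $1/2$ about $w$ contains at least $c(1-|w|)$ of the length of $\Gamma$. These balls are disjoint, which gives $M\le C$. $\square$

The last lemma glues local constants into one analytic function.

**Lemma 5.** *There is an absolute $a\ge1$ with the following property. Let $G=(G_1,G_2)$ be analytic with $|G|\le1$, and let $0<\eta\le1/2$. Let $\varphi$ be locally constant on $\{|G|<\eta\}$, with $|\varphi|\le t$. Then some $h\in H^\infty$ satisfies*
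$$\|h\|\le t\eta^{-a},\qquad|h-\varphi|\le t\eta^{-a}|G|^2\ \text{ on }\{|G|<\eta\}.$$

*Proof.* Assume $t=1$. By dilating and taking a normal limit, assume $G$ and $\varphi$ are given on a slightly larger disk. Fix a smooth $\chi$ with values in $[0,1]$, equal to 1 on $[0,1/4]$ and to 0 on $[1/2,\infty)$. Let $h_0=\varphi\,\chi(|G|^2/\eta^2)$, extended by zero, and let
$$\psi_i=\frac{\bar G_i^{\,2}\;\bar\partial h_0}{|G_1|^4+|G_2|^4}.$$
These functions are supported where $|G|\ge\eta/2$. Each is a combination of the $\overline{G_j'}$ whose coefficients are locally smooth functions of $G$. Since $\partial\overline{G_j'}=0$,
$$|\psi_i|\le\eta^{-C}|G'|,\qquad|\partial\psi_i|\le\eta^{-C}|G'|^2.$$

By (F3), there are $v_i$ with $\bar\partial v_i=\psi_i$ and $|v_i|\le\eta^{-C}$ on $\mathbb T$. Such a bound also holds inside $\mathbb D$. Indeed, $\Delta v_i=4\partial\psi_i$, and Green's formula for $|G|^2$ gives
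$$\int|G'(w)|^2\log\frac1{\rho(z,w)}\,dA(w)\le C.$$

The function $h=h_0-G_1^2v_1-G_2^2v_2$ is analytic. Since $|h_0-\varphi|\le4|G|^2/\eta^2$ on $\{|G|<\eta\}$, both bounds follow. $\square$

## 6.4 Proof of Proposition 2

Choose parameters in this order, with $C_1$ a large absolute constant:
$$\eta=(\epsilon/k)^{C_1k},\qquad t=\frac{\epsilon\eta^a}{4k},\qquad L=2k\log\frac1t.$$
Each matrix is perturbed twice, by at most $\epsilon/4$ each time. So the perturbed matrices, and their determinants, have norm at most one.

**Step 1: choose regions.** Let $t_0,\dots,t_k$ be $t$ times the $(k+1)$th roots of unity, and let $q_i=\det(F_2+t_iI)$. For each $z$, the polynomial $\zeta\mapsto\det(F_2(z)+\zeta I)$ is monic of degree $k$. Hence
$$\frac1{k+1}\sum_iq_i(z)\,t_i^{-k}=1.$$
So some $i$ has $|q_i(z)|\ge t^k$, and therefore $U_{q_i}(z)\le L$.

Label the root arc by such an index for its center. A child $J$ inherits its parent's label $i$ unless $U_{q_i}(z_J)>KL$. In that case it takes an index whose potential at $z_J$ is at most $L$. By Lemma 3, each generation of switches has at most half the length of the previous one, so the labeling is sparse. By (3),
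$$U_{q_i}\le CL\quad\text{on every cell labeled }i.\tag{4}$$
Take $\Gamma$ and $S$ from Lemma 4.

**Step 2: perturb the first block.** For $w\in S$, let $O_w$ be a unitary polar factor of $F_1(w)$. Applying (F2) entrywise, add to $F_1$ a function of norm at most $\epsilon/4$ that equals $(c\epsilon/k)O_w$ at each $w\in S$. Call the result $F_1'$, and let $f_1=\det F_1'$.

Then $|f_1|\ge(c\epsilon/k)^k$ on $S$. By (3), $U_{f_1}\le Ck\log(k/\epsilon)$ on $\Gamma$. This constant does not depend on $C_1$, because the constants in Lemma 4 are absolute. So for large $C_1$, Lemma 2 shows that every component of $\{|f_1|<\eta\}$ meeting $\Gamma$ has diameter at most 2. Every other component has a single label.

**Step 3: perturb the second block.** Let $\varphi=0$ on components of the first kind, and $\varphi=t_i$ on components with label $i$. Lemma 5, applied to $(f_1,0)$, gives $h$ with $\|h\|\le\epsilon/4$. Let $F_2'=F_2+hI$ and $f_2=\det F_2'$. On a component labeled $i$,
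$$|f_2-q_i|\le k|h-t_i|\le kt\eta^{-a}|f_1|^2\le|f_1|.\tag{5}$$

Put $G=(f_1,f_2)/2$ and $\eta_2=e^{-C_2L}$, with $C_2$ a large absolute constant. We claim that every component $\Omega$ of $\{|G|<\eta_2\}$ has diameter at most 2.

The set $\Omega$ lies in a component of $\{|f_1|<\eta\}$. If that component meets $\Gamma$, the claim follows from Step 2. Otherwise it has a label $i$, and (5) gives $|q_i|<4\eta_2$ on $\Omega$. The claim then follows from (4) and Lemma 2.

**Step 4: remove the remaining components.** Let $t'=c'\eta_2^{3a}/k^5$ and $s=c''t'^2/k^5$. We fix the small constant $c''$ first, and then $c'$.

Let $Z$ be a $k\times k$ matrix with independent entries, uniform in the complex disk of radius $t'/k$. For any fixed $M$,
$$\Pr\big(\sigma_{\min}(M+Z)\le2s\big)\le4k^5s^2/t'^2.\tag{6}$$
To see this, note that on this event some column is within $2\sqrt k\,s$ of the span of the others. A unit normal to that span has a coordinate of modulus at least $k^{-1/2}$. Given all other entries, the corresponding entry is confined to a disk of radius $2ks$. A union bound over the columns gives (6).

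Each $\Omega$ has an $s$-net of at most $Cs^{-2}$ points. Take independent copies $Z_1,Z_2$ of $Z$. The probability that, at some net point, both $F_i'+Z_i$ have least singular value at most $2s$ is at most $Ck^{10}s^2/t'^4<1$. By the Lipschitz bound, there are therefore matrices $Z_i^\Omega$, with entries bounded by $t'/k$, such that
$$\max_{i=1,2}\sigma_{\min}(F_i'+Z_i^\Omega)\ge s\quad\text{on }\Omega.\tag{7}$$

Apply Lemma 5 entrywise, with $G$ and $\eta_2$. Writing $\gamma=t'\eta_2^{-a}$, we get analytic $E_i$ with
$$\|E_i\|\le\gamma,\qquad\|E_i-Z_i^\Omega\|\le\gamma|G|^2\ \text{ on each }\Omega.$$
For small $c'$, we have $s\le\gamma<\eta_2/2\le\epsilon/4$ and $4\gamma^3\le s/2$.

Let $\tilde F_i=F_i'+E_i$. Suppose that at some point both have least singular value below $s/2$. Then $\sigma_{\min}(F_i')\le2\gamma$ for both $i$, so $|G|\le2\gamma<\eta_2$. The point lies in some $\Omega$, and there $\|E_i-Z_i^\Omega\|\le4\gamma^3\le s/2$. This contradicts (7).

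So at every point, one determinant has modulus at least $(s/2)^k$. Since $\log(1/s)\le CL\le Ck^2\log(k/\epsilon)$, the proposition follows. $\square$

## 6.5 Proof of Theorem 1

We prove a stronger statement.

**Proposition 4.** *For every $d$-input LDS $\mathcal C$, there are an $n$-state SIMO LDS $\mathcal C'$ and a $1\times d$ row $\Phi\in H^\infty$, with last entry 1, such that $\mathcal C'\Phi$ is an LDS $\epsilon$-close to $\mathcal C$ and*
$$\log\|\Phi\|\le\exp(C\log^22d)\,\log(1/\epsilon).$$

*Proof.* The case $d=1$ is trivial. For $d\ge2$, we first halve the number of inputs.

Let $k=\lfloor d/2\rfloor$. Apply Proposition 2, with accuracy $\epsilon/4$, to two disjoint $k\times k$ blocks in the first $k$ rows of $\Theta/2$. This gives $F$ with $\|F-\Theta\|\le\epsilon/2$, whose corresponding blocks are $2\tilde F_1$ and $2\tilde F_2$. By (F4), there are $\alpha_i$ with $\alpha_1\det\tilde F_1+\alpha_2\det\tilde F_2=1$.

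Stack the matrices $\frac12\alpha_i\operatorname{adj}\tilde F_i$, with a zero row if $d$ is odd. The result is a $d\times k$ matrix $X$ with
$$FX=\begin{pmatrix}I_k\\Y\end{pmatrix},\qquad\|Y\|\le(d/\epsilon)^{Cd^3}.$$

Lemma 1 gives an $\epsilon$-close LDS $\tilde{\mathcal C}$ with kernel $FH^2_d$. Let $\mathcal C_1$ be its restriction to the last $d-k$ inputs, and let $\Phi_1=[-Y,\ I_{d-k}]$. If $x'$ denotes the first $k$ coordinates of $x$, then $x-FXx'=(0,\Phi_1x)$. Hence $\tilde{\mathcal C}=\mathcal C_1\Phi_1$. In particular, $\mathcal C_1$ is reachable.

Now assume $\mathcal C$ is whitened, and iterate from $\mathcal C_0=\mathcal C$ and $\Phi_0=I$. Suppose $\|\mathcal C_j\Phi_j-\mathcal C\|\le j\epsilon/d$, and that $\Phi_j$ ends in an identity block. Then $\mathcal C_j$ is a restriction of $\mathcal C_j\Phi_j$, so $\|\mathcal C_j\|\le2$.

Halve the inputs of $\mathcal C_j$ with accuracy $1/M_j$, where $M_j=2d\|\Phi_j\|/\epsilon$. Multiply the new factor by $\Phi_j$ to obtain $\Phi_{j+1}$. The error grows by at most $2\|\Phi_j\|/M_j=\epsilon/d$, and
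$$M_{j+1}\le M_j(dM_j)^{Cd^3}\le M_j^{C'd^3}.$$
After $\lceil\log_2d\rceil$ steps, one input remains and
$$\log\|\Phi\|\le(C'd^3)^{\lceil\log_2d\rceil}\log(2d/\epsilon).$$
This has the required form. $\square$

For Theorem 1, change the input basis unitarily so that $g$ is the last basis vector. Take $\tilde{\mathcal C}=\mathcal C'\Phi$. Its restriction to the last input is $\mathcal C'$, so $\tilde W_g=\mathcal C'\mathcal C'^*$. Therefore
$$\|\Phi\|^{-2}\,\tilde{\mathcal C}\tilde{\mathcal C}^*\preceq\tilde W_g\preceq\tilde{\mathcal C}\tilde{\mathcal C}^*.$$
Closeness gives $(1-\epsilon)^2W\preceq\tilde{\mathcal C}\tilde{\mathcal C}^*\preceq(1+\epsilon)^2W$, which completes the proof. $\square$

## 6.6 Proof of Proposition 1

Let $\ell=C_3\log(1/\epsilon)$, $N=\lceil e^{C_4\ell}\rceil$ and $L=N\ell$. We choose $C_3$ large, and then $C_4$ large.

**Step 1: sweep the zeros.** Label the root arc *deep* if $U_\theta>KL$ at its center, and *shallow* otherwise. A child $J$ of a shallow arc becomes deep if $U_\theta(z_J)>KL$. A child of a deep arc becomes shallow if $U_\theta(z_J)\le L$. All other children inherit their labels. By Lemma 3, the total length of switches halves every two generations, so the labeling is sparse.

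Since $U_\theta\to0$ at $\mathbb T$, there are finitely many deep cells. Let $R$ be their union, with holes filled in. Then $\partial R\subset\Gamma$. Each component of $R$ has connected complement, so its boundary is a finite connected graph. By (3), $U_\theta\ge cL$ on $\partial R$, and $U_\theta\le CL$ off the interior of $R$.

Let $\sigma$ count the zeros of $\theta$. Form $\sigma'$ by replacing each zero in the interior of $R$ by its harmonic measure on $\partial R$. This preserves integrals of functions harmonic near $R$, and gives each boundary graph integer mass. Let $U'(z)=\int p(z,w)\,d\sigma'(w)$. We claim that
$$U'\le CL\ \text{ on }\mathbb D,\qquad U'\ge cL\ \text{ on }\partial R.\tag{8}$$

For the upper bound, superharmonicity gives $U'\le U_\theta$. So $U'\le CL$ on every cell that meets the support of $\sigma'$. Given $I$, consider the maximal $J\subset I$ whose cells meet this support. Their boxes cover the support within $Q(I)$, and each satisfies
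$$\int_{Q(J)}(1-|w|)\,d\sigma'\le C|J|\,U'(z_J)\le CL|J|.$$
Thus $(1-|w|)\sigma'$ has Carleson norm at most $CL$, and (F1) gives the upper bound.

For the lower bound, a point of $\partial R$ lies in a cell outside $R$. The center $z'$ of this cell is at distance at least $c$ from $R$. So on $R$, the function $p(z',\cdot)$ is comparable to the harmonic function $-\log\rho(z',\cdot)$. Hence $U'(z')\ge cU_\theta(z')\ge cL$. This extends to the whole cell because $\log p$ is Lipschitz.

**Step 2: round.** Traverse each boundary graph by a closed walk $w(t)$, $0\le t\le1$, which uses each edge twice. Lift $\sigma'$ on that graph to a measure on $(0,1]$, with cumulative mass $m(t)$. Replace $m$ by $\lfloor m\rfloor$.

The result is a sum of unit atoms with the same total mass. Together with the zeros outside $R$, these atoms define a Blaschke product $b$ of degree $n$, with counting measure $\sigma_b$. The function $m-\lfloor m\rfloor$ lies in $[0,1)$ and vanishes at both ends. So for smooth $\phi$,
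$$\int\phi\,d(\sigma'-\sigma_b)=-\sum_{\text{walks}}\int(m-\lfloor m\rfloor)\,d\phi(w(t)).\tag{9}$$

First take $\phi=p(z,\cdot)$, whose gradient is at most $Cp(z,w)/(1-|w|)$. Lemma 4 and (F1) give $|U_b-U'|\le C$. So (8) also holds for $U_b$.

Next let $\Psi(z)=\int\log(1-\bar wz)\,d(\sigma-\sigma_b)(w)$, which belongs to $H^\infty$. After multiplying $b$ by a unimodular constant, $\theta=b\,e^{\bar\Psi-\Psi}$ on $\mathbb T$. For $z\in\mathbb T$, apply (9) to the harmonic function $\phi(w)=\log(1-w/z)$. This gives $\bar\Psi=\hat\mu$, where $|\mu|$ is at most twice arclength on $\partial R$.

By (F1), there is $Y\in H^\infty$ such that $D=\hat\mu-Y$ satisfies $|D|\le C$ on $\mathbb T$. With $O=e^{Y-\Psi}$,
$$\theta=b\,e^{D}\,O\quad\text{on }\mathbb T.\tag{10}$$
It follows that $|O|^{\pm1}\le C$ on $\mathbb T$, and hence on $\mathbb D$. These bounds on $D$ and $O$ do not depend on $L$.

**Step 3: split.** In each annulus $2^{-j-1}<1-|w|\le2^{-j}$, order the zeros of $b$ by argument and deal them cyclically into $N$ groups. This factors $b=b_1\cdots b_N$.

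Fix $z$ and put $y=1-|z|$. On the $j$th annulus, $p(z,w)$ is comparable to
$$\frac{y\,2^{-j}}{(y+2^{-j}+\alpha)^2},$$
where $\alpha$ is the angle between $z$ and $w$. As a function of $\arg w$, this has maximum and total variation at most $2\min(2^jy,\,2^{-j}/y)$. By summation by parts, each group's sum differs from the average over groups by at most $C\min(2^jy,\,2^{-j}/y)$. These errors sum to at most $C$ over $j$.

So $U_{b_i}\le C\ell$ on $\mathbb D$, and $U_{b_i}\ge c\ell-C$ on $\partial R$. By (3),
$$|b_i|\le\xi:=Ce^{-c\ell}\quad\text{on }\partial R.$$

**Step 4: absorb the error.** The function
$$b_i\hat\mu-\widehat{b_i\mu}=\int\frac{b_i(z)-b_i(w)}{z-w}\,d\mu(w)$$
belongs to $H^\infty$, and $\|b_i\mu\|_*\le C\xi$. By (F1), there is $h_i\in H^\infty$ with $|h_i-b_iD|\le C\xi$ on $\mathbb T$.

Let $u_i=b_i+h_i/N$ and $u_0=O\prod_{i=1}^Nu_i$. On $\mathbb T$, we have $u_i=b_i\big(1+(D+e_i)/N\big)$ with $|e_i|\le C\xi$. Comparing the product with (10),
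$$\|u_0-\theta\|\le C(\xi+1/N)\le\epsilon/2.$$

By Lemma 2, every ball of radius 1 contains a point where $|b_i|\ge e^{-C\ell}$. Since $\|u_i-b_i\|\le C/N$, a large $C_4$ ensures $|u_i|\ge e^{-C\ell}/2$ at that point. Applying (3) to $u_i/2$ gives $U_{u_i}\le C\ell$ everywhere. So $f=u_0/2$ satisfies $\|f\|\le1$ and $U_f\le CL$.

**Step 5: separate the zeros.** By Lemma 2, for $\eta=e^{-CL}$, every component $\Omega$ of $\{|f|<\eta\}$ has diameter at most 2. Write $f^\#=(1-|z|^2)|f'|$, and let $s=c'\eta^{3a}$ with $c'$ small.

Cover $\Omega$ by $Cs^{-2}$ balls of radius $s$. If such a ball contains a point where $f^\#\le s$, Taylor's theorem shows that its image has Euclidean diameter at most $Cs^2$. So the $s^2$-neighborhood of $f(\Omega\cap\{f^\#\le s\})$ has area at most $Cs^2$. Hence there is a constant $\varphi_\Omega$, with $|\varphi_\Omega|\le Cs$, such that
$$|f+\varphi_\Omega|\ge s^2\quad\text{on }\Omega\cap\{f^\#\le s\}.\tag{11}$$

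Glue these constants by Lemma 5, applied to $(f,0)$. We obtain $h$ with $\|h\|\le\gamma:=Cs\eta^{-a}\le\eta/4$.

Let $z$ be a zero of $f+h$. On the ball of radius $\gamma$ about $z$, we have $|f|\le2\gamma<\eta$. So this ball lies in one $\Omega$, and on it $|h-\varphi_\Omega|\le4\gamma^3<s^2$. By (11), $f^\#(z)>s$. Cauchy's estimate gives $h^\#(z)\le C\gamma^2\le s/2$. Thus $(f+h)^\#(z)\ge s/2$.

Take $u=2(f+h)$. Then $\|u-\theta\|\le\epsilon$, so $u$ has $n$ zeros $\lambda_j$ by Rouché's theorem. Dividing $u$ by its Blaschke factor and using $\|u\|\le2$,
$$s\le u^\#(\lambda_j)\le2\prod_{i\ne j}\rho(\lambda_i,\lambda_j).$$
Finally, $\log(2/s)\le CL\le\epsilon^{-C}$. $\square$

## 6.7 Proof of Theorem 2 and Corollary 1

Proposition 4 gives $\mathcal C'\Phi$ within $\epsilon/3$ of $\mathcal C$, with $\|\mathcal C'\|\le2$. Let $M$ be its bound on $\|\Phi\|$, which depends only on $d$ and $\epsilon$.

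Apply Proposition 1, with accuracy $\epsilon'=\epsilon/(12M)$, to the Blaschke product of $\mathcal C'$. Lemma 1 gives a SIMO LDS $\mathcal C''$ with kernel $uH^2_1$ and
$$\|\mathcal C''\Phi-\mathcal C\|\le2\epsilon/3.$$
This kernel has codimension $n$, so it consists exactly of the functions vanishing at the zeros $\lambda_j$ of $u$. By Section 2.3, the eigenvalues of $\mathcal G(\lambda)$ lie in $[1/m,m]$, where $m=\exp(\epsilon'^{-C})$.

For vectors $v_1,\dots,v_n\in\mathbb C^d$, define $\mathcal E_vx=(\beta_jv_j^*x(\lambda_j))_j$. Applying the Gramian bounds in each of the $d$ coordinates gives
$$m^{-1}\sum_j|y_j|^2\|v_j\|^2\le\|\mathcal E_v^*y\|^2\le m\sum_j|y_j|^2\|v_j\|^2.\tag{12}$$

Let $v_j^*=\Phi(\lambda_j)/\|\Phi(\lambda_j)\|$, which is defined because the last entry of $\Phi$ is 1. By the description of the kernel, $\mathcal C''\Phi=V\mathcal E_v$ for an invertible $V$. The singular values of $\mathcal C''\Phi$ lie in $[2/3,4/3]$. So (12) gives $\|V\|\le\frac43\sqrt m$ and $\|V^{-1}\|\le\frac32\sqrt m$.

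Let $g_1,\dots,g_r$ be an $\epsilon/(4m)$-net of the unit sphere of $\mathbb C^d$, with $r\le(12m/\epsilon)^{2d}$. Replace each $v_j$ by a nearest point $v_j'=g_{i(j)}$. By (12),
$$\|V(\mathcal E_v-\mathcal E_{v'})\|\le\epsilon/3.$$
The operator $V\mathcal E_{v'}$ is the LDS (2), which is therefore $\epsilon$-close to $\mathcal C$. The numbers $2m$, $m^2$ and $r$ are at most $\kappa$ once the constant in $a_d$ is large. This proves Theorem 2.

For the corollary, the projected Gramian is $V\Delta\,\mathcal G(\lambda)\,\Delta^*V^*$, where $\Delta=\operatorname{diag}(g_{i(j)}^*g)$. The real or imaginary part of $g_i^*g$ has variance at least $1/2$, so $\Pr(|g_i^*g|\le t)\le2t$. By a union bound and Markov's inequality, with probability at least $1-q$,
$$\min_i|g_i^*g|\ge\frac{q}{4r}\qquad\text{and}\qquad\|g\|^2\le\frac{2d}{q}.$$
The condition number is then at most $\kappa^3\cdot32dr^2/q^3\le 32d\kappa^5/q^3$. $\square$

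## 6.8 Proof of Proposition 3

(a) Take $n=d$, $A=0$ and $B=I$. Since $\mathcal C(zx)=0$, an $\epsilon$-close LDS has $\|\tilde A\tilde{\mathcal C}\|\le\epsilon$. Hence $\|\tilde A\|\le2\epsilon\le1/2$.

Let $b=\tilde Bg$, and choose a unit vector $w$ orthogonal to $b,\tilde Ab,\dots,\tilde A^{d-2}b$. Then
$$w^*\tilde W_gw\le\tfrac43(2\epsilon)^{2d-2}\|b\|^2,\qquad\text{whereas}\qquad\|\tilde W_g\|\ge\|b\|^2.$$

(b) Let $C_5$ be a large constant. By a packing argument in complex projective space, there are $n\ge(c/\epsilon)^{2d-2}$ unit vectors $v_j$ whose complex lines make pairwise angles greater than $C_5\epsilon$. Choose the $\lambda_j$ so far apart that they are $1/2$-separated and the LDS $\mathcal C=\mathcal E_v$ has $\|W-I\|\le\epsilon$. Here $A=\operatorname{diag}(\lambda)$.

Fix $j$. A multiple $\phi$ of the Blaschke product of the other eigenvalues satisfies $\|\phi\|\le2$ and $\phi(A)=e_je_j^*$. For any $\epsilon$-close LDS, (1) gives $\|\phi(\tilde A)-e_je_j^*\|\le C\epsilon$. So $\phi(\tilde A)$ has a simple eigenvalue near 1, with a unit left eigenvector $w$ satisfying $\|w-e_j\|\le C\epsilon$.

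Suppose this LDS is an uncoupled concatenation in some basis. Then $\phi(\tilde A)$ is block diagonal in that basis. Since the eigenvalue is simple, $w^*$ reads a single block, driven by one projection $g$. So $w^*\tilde{\mathcal C}$ annihilates every input whose values are orthogonal to $g$.

Test this on the unit-norm input $x(z)=\beta_jv'/(1-\bar\lambda_jz)$, where $v'\perp g$ is a unit vector. We get
$$|v_j^*v'|=|e_j^*\mathcal Cx|\le C\epsilon.$$
Thus the line of $g$ is within angle $C\epsilon$ of the line of $v_j$. For large $C_5$, different indices $j$ require different projections. $\square$
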